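# A Short Proof of the Regret Bound for Informed Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao, Jain, Lattimore, Van Roy and Wen (2023) bound the Bayesian regret of Thompson sampling (TS) in terms of the competence of the expert who generated its offline data. We give a short proof of their bound, with the published constants. The proof charges the regret to individual arms according to how often the expert played them. It covers the range $0<\alpha_1<1$, $\beta\ge1$ of their parameters and weakens their condition $K\ge\log_2T$. The printed theorem places no restriction on $\alpha_1$, and we show that it is false without one.

## 1. Introduction

An agent that has watched an expert should need less exploration, and the saving should grow with the expert's skill. Hao et al. (2023) quantified this for Gaussian bandits. Their algorithm, *informed* TS, conditions its prior on the demonstrations and then runs TS.

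Their proof splits the regret, the information ratio and the entropy along the set of demonstrated arms. To control that set, it identifies the law of the number of nearly optimal arms as a mixture of binomials and estimates it on three successive good events.

We treat one arm at a time. Any demonstrated arm costs at most $1.2\sqrt T$. An arm that the expert played never, always or very often can be handled without using online learning at all. A single Beta integral shows that few other arms exist.

**Contributions.**

(i) We prove the published inequality for $0<\alpha_1<1$ and $\beta\ge1$, where $\beta$ is the expert's deliberateness and $\alpha_1=K\min\{\log(T\beta)/\beta,1\}$. The original argument also needs $0<\alpha_1<1$. The condition $\beta\ge1$ removes only a degenerate case, in which the bound is no better than the prior-free one.

(ii) We relax $K\ge\log_2T$, which Hao et al. hoped to remove, to $K\ge\min\{4,\log_2T\}$. For large datasets we also save a factor of order $\sqrt{\log K}$.

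(iii) We show that for $\alpha_1>1$ the printed inequality can fail by an unbounded factor.

**Related Work.** Our regret identity and the comparison of regret with information, including its sub-Gaussian form, are due to Russo and Van Roy (2016). Tracking information separately for each arm is the coordinate-entropy method of Bubeck and Sellke (2020), and the first step of Appendix B adapts their argument. Zhu et al. (2026) also analyze TS under strong log-concavity. The Beta integral and the Poisson-type moment bound used below are standard devices.

Agnihotri et al. (2024) apply the decomposition of Hao et al. to preference data. Cai et al. (2024) give a related bound for TS when prior information screens out arms. We know of no other proof of the bound studied here.

## 2. Problem Setting

We use the model of Hao et al. (2023, Section 4.3). There are $K\ge2$ arms with means $\theta\sim\mathcal N(0,I_K)$, and $A^*=\arg\max_a\theta_a$. The agent is given demonstrations $\mathcal D_0=\{(\bar A_n,\bar R_n)\}_{n=1}^N$ with $N\ge1$. In round $t\le T$ it plays $A_t$ and observes $R_t=\theta_{A_t}+\eta_t$. All reward noises, offline and online, are independent standard Gaussians.

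Let $\mathcal D_t$ be the data available before round $t$, so that $\mathcal D_1=\mathcal D_0$. A subscript $t$ on a probability, expectation, covariance or mutual information $I$ denotes conditioning on $\mathcal D_t$. The Bayesian regret is
$$\mathfrak{BR}_T=\mathbb E\sum_{t=1}^T(\theta_{A^*}-\theta_{A_t}).$$

### 2.1 Competence

The expert has deliberateness $\beta>0$ and knowledgeability $\lambda\in(0,\infty]$. It sees $\vartheta=\theta+Z/\lambda$, where $Z\sim\mathcal N(0,I_K)$ is independent of $\theta$. Given $(\theta,Z)$, it draws its $N$ actions independently with probabilities
$$\phi_a=\frac{e^{\beta\vartheta_a}}{\sum_b e^{\beta\vartheta_b}}.$$
Let $N_a$ be the number of demonstrations of arm $a$. The pairs $(\theta_a,\vartheta_a)$ are independent across arms, and both $\theta_a$ and $\vartheta_a$ have densities bounded by $1/\sqrt{2\pi}$. We abbreviate
$$L=\sqrt{2\log K},\qquad s=\sqrt{2\log(TK)},\qquad \ell=\log(T\beta),\qquad \kappa=\frac{K}{\beta\sqrt{2\pi}}.$$

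## 3. Informed Thompson Sampling

Informed TS plays the best arm of a fresh sample from the exact posterior of $\theta$. Given $\mathcal D_t$, the arm $A_t$ is therefore independent of $(\theta,\eta_t)$ and has law $p_t(a)=\mathbb P_t(A^*=a)$. With $Y_a=\mathbf 1\{A^*=a\}$, this gives
$$\mathfrak{BR}_T=\mathbb E\sum_{a}\sum_{t=1}^T c_t(a),\qquad c_t(a)=\operatorname{Cov}_t(\theta_a,Y_a).\tag{1}$$

Call $X$ *$v$-sub-Gaussian* if $\log\mathbb Ee^{u(X-\mathbb EX)}\le vu^2/2$ for all real $u$. If this holds under $P$, the Donsker–Varadhan inequality gives $u(\mathbb E_QX-\mathbb E_PX)\le \mathrm{KL}(Q\|P)+vu^2/2$. Optimizing over $u$,
$$(\mathbb E_QX-\mathbb E_PX)^2\le2v\,\mathrm{KL}(Q\|P).\tag{2}$$

**Lemma 3.1.** *Under $\mathbb P_t$, the mean $\theta_a$ is $1/(1+N_a)$-sub-Gaussian.*

Appendix A deduces this from log-concavity of the softmax likelihood.

## 4. An Arm-by-Arm Analysis

### 4.1 The Published Bound and Its Range

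Put
$$\alpha_1=K\min\{\ell/\beta,1\},\qquad\alpha_2=e^{\beta s/\lambda},\qquad k=\frac{\log T}{\log(1/\alpha_1)},\qquad D=1+\alpha_1+k+\frac K{T\beta},$$
$$q=\Big(1-\frac1{\alpha_2D}\Big)^N,\qquad f_1=\frac3T+q,\qquad f_2=\min\Big\{\alpha_1+1+\alpha_2\frac{KN}{T\beta}+\frac1T,\;K\Big\}.$$
The main theorem of Hao et al. is the inequality
$$\mathfrak{BR}_T\le\underbrace{2LTf_1+4L}_{\text{remainder}}+\underbrace{\sqrt{Tf_2\big(\log f_2+f_1\log(K/f_1)\big)}}_{\text{main term}}.\tag{3}$$

They derive it from a lemma that assumes $K\ge\log_2T$. That lemma uses $k$ as the excess over the mean in a binomial upper tail bound, which requires $0<\alpha_1<1$. We assume
$$0<\alpha_1<1,\qquad\beta\ge1,\qquad K\ge\min\{4,\log_2T\}.\tag{4}$$
If $0<\alpha_1<1$ but $\beta<1$, then $0<\ell<1/K$. In this degenerate case $\beta$ is barely above $1/T$, and $f_2=K$ because $Ke^{-\ell}>K-1$.

We use none of the original lemmas, whose proofs have gaps that affect the constants. An information-ratio bound for bounded rewards is applied to Gaussian rewards. Their Appendix B bounds $\mathbb E[X^2]$ by $(\mathbb EX)^2$. Their Appendix C takes the $\ell_1$ distance between distinct basis vectors to be at most $1$.

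### 4.2 A Regret Decomposition by Demonstration Counts

Let $\varepsilon=\mathbb P(N_{A^*}=0)$, and let $W_m$ be the number of arms with $0<N_a<m$.

**Lemma 4.1.** *For every integer $1\le m\le N$,*
$$\mathfrak{BR}_T\le1.2\sqrt T\,\mathbb EW_m+sT\varepsilon+1+\begin{cases}sT\varepsilon,&m=N,\\ LT/\sqrt{m+1},&m<N.\end{cases}$$
*Moreover, $\mathfrak{BR}_T\le\min\{LT,\,2\sqrt{TK\log K}\}$.*

See Appendix B for the proof. The first term pays for arms that are learned online, the next two mainly for arms never demonstrated, and the last for arms with $N_a\ge m$.

### 4.3 The Prior-Dependent Regret Bound

It remains to estimate $\mathbb EW_m$ and $\varepsilon$.

**Lemma 4.2.** *For $1\le m\le N$, we have $\mathbb EW_m\le2\kappa\log(2m)$.*

This estimate, proved in Appendix C, does not depend on $\lambda$.

The remainder in (3) equals $L(2Tq+10)$. If $T\le10$ or $q\ge1/2$, it is at least $LT$, so it bounds the regret by itself. We therefore suppose that (4) holds with $T\ge11$ and $q<1/2$. Then
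$$K\ge4,\qquad\ell\ge5,\qquad7.5\le s^2\le2\ell,\qquad\kappa=\frac{\alpha_1}{\ell\sqrt{2\pi}},\qquad1+\alpha_2k\le\alpha_2D<2N.\tag{5}$$
Indeed, $\log_211>3$ gives $K\ge4$. We have $\ell>2$ and $\alpha_1=K\ell/\beta<1$, so $e^\ell/\ell>TK\ge44$, which gives the bounds on $\ell$ and $s$. The last inequality follows from Bernoulli's inequality $q\ge1-N/(\alpha_2D)$.

**Lemma 4.3.** *If (4) holds, $T\ge11$ and $q<1/2$, then*
$$sT\varepsilon\le Tq+1+\sqrt{\frac T{\pi K}}\,\min\Big\{K-1,\ \frac{2\kappa\log\alpha_2}{s^2}\Big\}.$$

Appendix D contains the proof. The three terms correspond to the three ways in which the expert can miss $A^*$: unlucky sampling, many close competitors, and a large error in $\vartheta$.

**Theorem 4.4.** *Under (4), informed TS satisfies (3). If also $T\ge11$ and $q<1/2$, it satisfies the stronger bound*
$$\mathfrak{BR}_T\le2Tq+3+\begin{cases}1.17\,\alpha_1\sqrt T,&N\le T\beta,\\1.17\sqrt{KT},&N>T\beta.\end{cases}\tag{6}$$

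*Proof.* As explained above, we may assume $T\ge11$ and $q<1/2$. By (5),
$$w:=2\kappa\log(2T\beta)=\sqrt{2/\pi}\,\Big(1+\frac{\log2}{\ell}\Big)\alpha_1\le0.91\,\alpha_1 .$$

*Case $N\le T\beta$.* Take $m=N$. Since $\alpha_2<2N\le2T\beta$, Lemmas 4.1–4.3 give
$$\mathfrak{BR}_T\le2Tq+3+\Big(1.2+\frac2{s^2\sqrt{\pi K}}\Big)w\sqrt T .$$
The bracket is at most $1.28$, and $1.28\cdot0.91<1.17$.

*Case $N>T\beta$.* Take $m=\lfloor T\beta\rfloor$. Since $\beta>5K$, we have $L/\sqrt\beta\le\sqrt{2\log K/(5K)}\le0.38$, and so $1.2w+L/\sqrt\beta\le1.48$. The same lemmas give
$$\mathfrak{BR}_T\le Tq+2+\Big(\frac{1.48}{\sqrt K}+\frac{1-1/K}{\sqrt\pi}\Big)\sqrt{KT}.$$
The bracket decreases for $K\ge4$ and is below $1.17$ at $K=4$. This proves (6).

To deduce (3), note that $2Tq+3$ is at most the remainder, that $f_1\log(K/f_1)\ge0$, and that $1.17^2<\log4$. In the first case,
$$f_2\log f_2\ge(1+\alpha_1)\log(1+\alpha_1)\ge2\alpha_1\cdot\alpha_1\log2=\alpha_1^2\log 4.$$
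In the second case $f_2=K$, so $f_2\log f_2\ge K\log4$. ∎

Outside (4) we do not prove (3) as printed. When $f_2=K$, the last claim of Lemma 4.1 gives it with the main term doubled. When $f_2<K$ and $\alpha_1>1$, no constant factor suffices.

**Proposition 4.5.** *There is a sequence of instances with $K\ge\log_2T$, $\alpha_1>1$ and $f_1=3/T$ along which $\mathfrak{BR}_T$ divided by the right side of (3) tends to infinity.*

The construction is in Appendix E. It plays no part in the proof of Theorem 4.4.

## 5. Conclusions and Future Work

The regret bound for informed TS follows from a per-arm information inequality, a count of the arms that the expert played only occasionally, and an estimate of the chance that it missed the best arm. We leave open whether the published constant holds for $K\in\{2,3\}$ at long horizons, and whether it holds whenever $f_2=K$.

## References

- Agnihotri, A., Jain, R., Ramachandran, D., and Wen, Z. Online bandit learning with offline preference data for improved RLHF. arXiv:2406.09574, 2024.
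- Brascamp, H. J. and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22:366–389, 1976.
- Bubeck, S. and Sellke, M. First-order Bayesian regret analysis of Thompson sampling. *ALT*, 2020. arXiv:1902.00681.
- Cai, T. T., Namkoong, H., Russo, D., and Zhang, K. W. Active exploration via autoregressive generation of missing data. arXiv:2405.19466, 2024.
- Hao, B., Jain, R., Lattimore, T., Van Roy, B., and Wen, Z. Leveraging demonstrations to improve online learning: Quality matters. *ICML*, 2023. arXiv:2302.03319.
- Russo, D. and Van Roy, B. An information-theoretic analysis of Thompson sampling. *JMLR*, 17:2442–2471, 2016.
- Zhu, Y., Duchi, J. C., and Van Roy, B. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022, 2026.

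## A. Proof of Lemma 3.1

We use the following case of Brascamp and Lieb (1976, Theorem 4.1). If $X$ has density proportional to $e^{-V}$ on $\mathbb R^n$, where $V\in C^2$ and $\nabla^2V\succeq\Lambda\succ0$ everywhere, then $\operatorname{Cov}(X)\preceq\Lambda^{-1}$.

Up to a constant, the negative log-density of $(\theta,Z)$ under $\mathbb P_t$ is
$$V=\tfrac12\|\theta\|^2+\tfrac12\|Z\|^2+\tfrac12\sum_n(\bar R_n-\theta_{\bar A_n})^2+\tfrac12\sum_{\tau<t}(R_\tau-\theta_{A_\tau})^2-\sum_n\log\phi_{\bar A_n}.$$
Each $-\log\phi_a$ is convex in $(\theta,Z)$, so $\nabla^2V\succeq\operatorname{diag}(1+N_1,\dots,1+N_K,1,\dots,1)$.

The second derivative of $u\mapsto\log\mathbb E_te^{u\theta_a}$ is the variance of $\theta_a$ under the potential $V-u\theta_a$. This potential has the same Hessian as $V$, so the variance is at most $1/(1+N_a)$. Integrating twice in $u$ proves the lemma. ∎

## B. Proof of Lemma 4.1

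We split the sum over arms in (1) according to $N_a$, which is determined by $\mathcal D_0$.

**Arms with $0<N_a<m$.** For any arm $a$, write $p=p_t(a)$ and $c=c_t(a)$. Under $\mathbb P_t$, the variable $\theta_a+\eta_t$ is $v_a$-sub-Gaussian with $v_a=1+1/(1+N_a)$. Conditioning on $Y_a=1$ shifts its mean by $c/p$, and conditioning on $Y_a=0$ shifts it by $-c/(1-p)$. Averaging (2) over these two cases,
$$I_t(Y_a;\theta_a+\eta_t)\ge\frac{c^2}{2v_a\,p(1-p)}.\tag{7}$$

Arm $a$ is played with probability $p$, independently of $(\theta,\eta_t)$, so $I_t(Y_a;(A_t,R_t))\ge p\,I_t(Y_a;\theta_a+\eta_t)$. If $N_a\ge1$, then $v_a\le3/2$, and hence
$$c_t(a)^2\le3(1-p_t(a))\,I_t(Y_a;(A_t,R_t)).$$
Let $h$ be the binary entropy. Cauchy–Schwarz, the martingale property of $p_t(a)$ and the chain rule for mutual information give
$$\mathbb E_1\sum_tc_t(a)\le\sqrt{3T\,(1-p_1(a))\,h(p_1(a))}\le1.2\sqrt T.$$
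For the last step, put $x=|p-\frac12|$. Pinsker's inequality gives $h(p)\le\log2-2x^2$, so
$$(1-p)h(p)\le(\tfrac12+x)(\log2-2x^2)\le\tfrac12\log2+x\log2-x^2<0.48 .$$
These arms therefore contribute at most $1.2\sqrt T\,\mathbb EW_m$.

**The other arms.** Let $\psi(p)=p\sqrt{2\log(1/p)}$. Conditioning on an event of probability $p$ has relative entropy $\log(1/p)$. Applying (2) to $\theta_a$ with the events $\{Y_a=1\}$ and $\{Y_a=0\}$,
$$c_t(a)\le\frac{\min\{\psi(p_t(a)),\ \psi(1-p_t(a))\}}{\sqrt{1+N_a}}.\tag{8}$$
We also have
$$\sum_a\psi(p_t(a))\le L,\qquad\psi(p)\le sp+\frac ps\log\frac1{pTK}\le sp+\frac1{TK}.\tag{9}$$
The first bound follows from Jensen's inequality. The second uses $\sqrt y\le s+(y-s^2)/(2s)$, then $\log z\le z$ and $s\ge1$.

Now apply (8) and (9). The terms $1/(TK)$ total at most $1$ over all arms and rounds. The remaining contributions per round are as follows.

- Arms with $N_a=0$ contribute at most $s\,\mathbb E\sum_{a:N_a=0}p_t(a)=s\varepsilon$.
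- Arms with $N_a\ge m$ contribute at most $L/\sqrt{m+1}$.
- If $m=N$, we bound that last group differently. An arm with $N_a=N$ is the only one demonstrated, so $1-p_t(a)=\mathbb P_t(N_{A^*}=0)$, and the contribution is at most $s\varepsilon$.

Summing over $t$ proves the first claim.

**The prior-free bounds.** Equations (8) and (9) give $\mathfrak{BR}_T\le LT$. Equation (7), with $v_a\le2$ and data processing, gives $\sum_ac_t(a)^2\le4I_t(A^*;(A_t,R_t))$. Cauchy–Schwarz and the chain rule then give $\mathfrak{BR}_T\le2\sqrt{TK\log K}$. ∎

## C. Proof of Lemma 4.2

Given the other coordinates of $\vartheta$, the log-odds $\log(\phi_a/(1-\phi_a))$ equal $\beta\vartheta_a$ minus a constant, so they have density at most $\kappa/K$. Thus $\phi_a$ has density at most $\kappa/(Kx(1-x))$ at $x\in(0,1)$. Given $\vartheta$, the count $N_a$ is binomial, so for $0<j<N$,
$$\sum_a\mathbb P(N_a=j)\le\kappa\binom Nj\int_0^1x^{j-1}(1-x)^{N-j-1}\,dx=\kappa\Big(\frac1j+\frac1{N-j}\Big).$$
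Sum over $0<j<m$, using $N-j\ge m-j$ and $\sum_{j=1}^{m-1}1/j\le\int_{1/2}^{m-1/2}dx/x\le\log(2m)$. ∎

## D. Proof of Lemma 4.3

Let $z=\vartheta_{A^*}+s/\lambda$, and define
$$\mathcal E=\{\max_b\vartheta_b>z\},\qquad X_b=e^{\beta(\vartheta_b-z)}\,\mathbf 1\{b\ne A^*,\ \vartheta_b\le z\},\qquad S=\sum_bX_b .$$

**Unlucky sampling.** Off $\mathcal E$ we have $1/\phi_{A^*}=1+\alpha_2S$. The conditional probability of missing $A^*$ is then $F(\alpha_2S)$, where $F(x)=(x/(1+x))^N$.

Logarithmic differentiation shows that $F(x)/\sqrt x$ increases on $(0,2N-1]$. By (5), $\alpha_2k$ lies in this interval and $F(\alpha_2k)\le F(\alpha_2D-1)=q$. Hence $F(\alpha_2S)\le q\sqrt{S/k}$ whenever $S\le k$, and Jensen's inequality gives
$$\varepsilon\le q\sqrt{\mathbb ES/k}+\mathbb P(S>k)+\mathbb P(\mathcal E).\tag{10}$$

**Close competitors.** For a nonempty set $B$ of arms, $\prod_{b\in B}X_b$ vanishes unless $A^*\notin B$. In that case $z$ equals $z_B:=\vartheta_a+s/\lambda$, where $a$ maximizes $\theta_a$ outside $B$. The variables $(\vartheta_b)_{b\in B}$ are independent of each other and of $z_B$, so the density bound gives
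$$\mathbb E\prod_{b\in B}X_b\le\Big(\int_{-\infty}^0\frac{e^{\beta x}}{\sqrt{2\pi}}\,dx\Big)^{|B|}=(\kappa/K)^{|B|}.$$
For $y\ge1$, convexity gives $y^{X_b}\le1+(y-1)X_b$. Expanding the product over $b$, we obtain, for all parameter values,
$$\mathbb ES\le\kappa,\qquad\mathbb Ey^S\le e^{\kappa y}.\tag{11}$$

By (5),
$$\frac\kappa k=\frac{\alpha_1\log(1/\alpha_1)}{\sqrt{2\pi}\,\ell\log T}\le\frac1{2\ell}\le\frac1{s^2},$$
so the first term of (10) is at most $q/s$. For the second term take $y=1/\alpha_1$, so that $y^k=T$ and $\kappa y=1/(\ell\sqrt{2\pi})$. Markov's inequality for $y^S-1$, with $e^x-1\le2x$ on $[0,1]$, gives
$$\mathbb P(S>k)\le\frac{e^{\kappa y}-1}{T-1}\le\frac{0.8}{\ell(T-1)}\le\frac1{sT}.$$

**A large error in $\vartheta$.** If $\lambda=\infty$, then $\mathcal E$ is empty. Otherwise fix $b$, let $a$ maximize $\theta_a$ over $a\ne b$, and put $G=Z_b-Z_a$. Then $G\sim\mathcal N(0,2)$ is independent of $\theta$. The event $\vartheta_b>z$ forces $a=A^*$ and
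$$\theta_a-(G-s)/\lambda<\theta_b<\theta_a .$$
Its probability is therefore at most $(1-1/K)\,\mathbb P(G>s)$. By the density bound for $\theta_b$, it is also at most $\mathbb E(G-s)_+/(\lambda\sqrt{2\pi})$.

The Gaussian tail bound $\mathbb P(G>x)\le e^{-x^2/4}/(x\sqrt\pi)$ gives
$$\mathbb P(G>s)\le\frac1{s\sqrt{\pi TK}},\qquad\mathbb E(G-s)_+\le\int_s^\infty\frac{xe^{-x^2/4}}{s^2\sqrt\pi}\,dx=\frac2{s^2\sqrt{\pi TK}}.$$
Summing over $b$ and using $K/(\lambda\sqrt{2\pi})=\kappa\log(\alpha_2)/s$,
$$\mathbb P(\mathcal E)\le\frac1{s\sqrt{\pi TK}}\min\Big\{K-1,\ \frac{2\kappa\log\alpha_2}{s^2}\Big\}.$$
Substitute the three estimates into (10) and multiply by $sT$. ∎

## E. Proof of Proposition 4.5

**The instances.** Let $K\to\infty$ with $N=1$, $\lambda=\infty$, $T=\lfloor K^2/L\rfloor$ and $\beta=cK\log\log K$, where $c\in[1,2]$. Uniformly in $c$,
$$\alpha_1\sim\frac{3\log K}{c\log\log K},\qquad k\sim-\frac{2\log K}{\log\log K}.$$
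For large $K$, the quantity $D-1$ is positive at $c=1$ and negative at $c=2$. Choose $c$ with $D=1$. Then $f_1=3/T$ and $f_2\log f_2=O(\log K)$, so the right side of (3) is $O(K\sqrt L)$.

**The demonstration is sometimes wrong.** Let $M=\mathbb E\max_a\theta_a$. We use the standard facts that $M\sim L$ and $\operatorname{Var}(\max_a\theta_a)\le1$. Gaussian integration by parts, together with $\sum_a\phi_a\theta_a\ge\max_a\theta_a-(\log K)/\beta$, gives
$$\mathbb P(\bar A_1\ne A^*)=\mathbb E[1-\max_a\phi_a]\ge\tfrac12\mathbb E\sum_a\phi_a(1-\phi_a)=\frac1{2\beta}\mathbb E\sum_a\phi_a\theta_a=\Omega(L/\beta).$$

**TS is slow to correct it.** Call $b$ *fresh* at time $t$ if $b\notin\{\bar A_1,A_1,\dots,A_{t-1}\}$. Put $m_b=\max_{a\ne b}\theta_a$ and $Q_b=\sum_{a\ne b}e^{\beta(\theta_a-m_b)}$. Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and upper tail. Given $\mathcal D_t$ and the other means, a fresh $\theta_b$ has density proportional to
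$$\frac{\varphi(x)}{1+e^{\beta(x-m_b)}/Q_b}.$$
This is a decreasing reweighting of $\varphi$, so $\mathbb E_t\theta_b\le0$. When $m_b\ge0$, its integral is at least $1/4$, and its integral over $x>m_b$ is at most $\varphi(m_b)Q_b/\beta$. Hence every fresh $b$ satisfies
$$p_t(b)\le\mathbb E_tg_b,\qquad g_b=4\varphi(m_b)Q_b/\beta+\mathbf 1\{m_b<0\}.$$

By (11) for $K-1$ arms, $\|Q_b\|_4=O(1)$. The Gaussian hazard rate is increasing and is at most $1+L$ at $L$, so $\varphi\le\varphi(L)+(1+L)\bar\Phi$. Since $\bar\Phi(m_b)$ is the minimum of $K-1$ independent uniforms, $\|\varphi(m_b)\|_4=O(L/K)$. With $\mathbb P(m_b<0)=2^{1-K}$, this gives $\|g_b\|_2=O(L/(K\beta))$.

The probability that $A^*$ is played while fresh in some round is thus
$$\mathbb E\sum_t\sum_{b\text{ fresh}}p_t(b)^2\le T\sum_b\mathbb Eg_b^2=O(KL/\beta^2)=o(L/\beta).$$
Consequently $\mathbb P(A_t\text{ is fresh at }t)=\mathbb P(A^*\text{ is fresh at }t)=\Omega(L/\beta)$, uniformly in $t\le T$.

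**The regret.** Let $J\le K$ count the rounds in which a fresh arm is played. Then $\mathbb EJ=\Omega(TL/\beta)=\Omega(K/\log\log K)$. Keeping only those rounds and using $\mathbb E_t\theta_b\le0$ for fresh $b$,
$$\mathfrak{BR}_T\ge\mathbb E\big[J\max_a\theta_a\big]\ge M\,\mathbb EJ-K=\Omega\Big(\frac{KL}{\log\log K}\Big).$$
The ratio of this to $K\sqrt L$ tends to infinity. ∎
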